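# Latent Preference Matrix Estimation with Graph Side Information and Many Unknown Preference Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A social graph lowers the number of ratings that a recommender system must observe. Jo and Lee (2020) quantified this for latent preference matrices with $d$ discrete levels, but their threshold concerns a fixed set of levels known to the estimator. We find the sharp threshold when the levels are unknown, may grow in number at any rate, and may be arbitrarily rare. It contains a new term, which overtakes the usual per-item term when $d$ passes the square root of the number of items. We also determine the threshold for every known level set, correcting the earlier one for asymmetric levels. Both results extend to any fixed rating alphabet, unequal clusters and general stochastic block models. A polynomial-time algorithm attains them with no assumption on the quality of the graph.

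## 1 Introduction

Recommender systems infer preferences from a sparse table of ratings. Since friends tend to have similar tastes, a social graph can replace some of these ratings. Ahn et al. [5] measured this gain for binary ratings with symmetric noise.

Jo and Lee [16] allowed the probability of a positive rating to be any of $d$ levels. Consider $n$ users in two equal clusters that disagree on a fraction $\gamma$ of $m$ items. Their main theorem gives the critical observation rate as

$$\frac1{h^2}\max\Big\{\frac{\log n-\frac n2I_s}{\gamma m},\ \frac{2\log m}{n}\Big\},\tag{1}$$

where $h$ is the least Hellinger distance between levels and $I_s$ measures the quality of the graph. Here the levels are fixed and known. Their algorithm does learn the levels, but it takes $d$ as input, and its guarantee needs every level to fill a constant fraction of the matrix.

In practice the levels are not given, and a large catalogue may have many levels that occur only once or twice. We show that the critical rate is then

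$$\frac1{h^2}\max\Big\{\frac{\log n-\frac n2I_s}{\gamma m},\ \frac{2\log m}{n},\ \frac{4\log d}{n}\Big\}.\tag{2}$$

Unknown real numbers cannot be recovered exactly. The goal is therefore to decide, without any error, which entries of the matrix share a level. Our algorithm also estimates all entries consistently in the maximum norm.

| | Jo and Lee [16] | This paper |
|---|---|---|
| Levels in the threshold | fixed and known | known or unknown, any number |
| Ratings | binary | any fixed alphabet |
| Graph | symmetric; sparse in the converse | general, any density |
| Error below the threshold | does not tend to 0 | tends to 1 |
| Efficient algorithm proved for | two equal clusters, known $d$, frequent levels, $m=O(n)$, informative graph | any fixed number of linear-size clusters, without the other restrictions |

For known levels, the second term of (1) is in general too large. Its Hellinger distance must be replaced by a Chernoff–Hellinger divergence.

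Sec. 2 reviews earlier work and Sec. 3 sets up the model. Sec. 4 states the thresholds, Sec. 5 gives the algorithm, Sec. 6 works out two examples, and Sec. 7 concludes. Proofs are in the appendix.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\|u-v\|_0$ for Hamming distance. "W.h.p." means with probability tending to 1. For nonnegative vectors $x,y$ and $t\in(0,1)$, let

$$H^2(x,y)=\tfrac12\sum_a(\sqrt{x_a}-\sqrt{y_a})^2,\qquad D_t(x,y)=\sum_a\big[(1-t)x_a+ty_a-x_a^{1-t}y_a^t\big],$$

$$D_+(x,y)=\sup_{t}D_t(x,y),\qquad \mathrm{KL}(x\|y)=\sum_a\Big[x_a\log\frac{x_a}{y_a}-x_a+y_a\Big].$$

Thus $D_{1/2}=H^2$. These quantities are homogeneous of degree one and add up under concatenation.

## 2 Related Work

The model of [5] has been extended to several clusters [21], hierarchical clusters [4, 12] and item graphs [22, 23]. Suh, Jeon and Suh [20] gave an efficient algorithm for every graph quality, which starts from either the graph or the ratings. To our knowledge, none of these works treats a growing number of unknown rating distributions.

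The Chernoff–Hellinger divergence $D_+$ is due to Abbe and Sandon [2]. Dreveton et al. [11] and Asadi et al. [6] obtained related thresholds for block models with node attributes. Our condition for recovering the users has the same form. Those thresholds concern the clusters alone, with given attribute laws. Here the laws have order $m$ unknown parameters, whose coincidences must also be recovered.

Grouping entries by level is itself a clustering problem. Chen and Yang [10] found the exact recovery cutoff for Gaussian mixtures with few clusters of equal size. Johndrow et al. [17] studied the difficulty caused by many tiny clusters. Our groups have arbitrary sizes, and our counts need not be approximately Gaussian.

We use several existing ideas:

- spectral clustering of product distributions [9, 18], followed by likelihood refinement [5, 13];
- making a likelihood test robust by moving the hypotheses toward each other [8, 15];
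- Gutman's two-sample statistic [14];
- exponential tilting [19] and restriction to a small vertex set [1] in the lower bounds.

## 3 Problem Formulation

Fix integers $K,q\ge2$ and constants $\gamma,\rho\in(0,1)$. All other parameters may depend on $n$. As in [16], we assume throughout that $m=\omega(\log n)$ and $\log m=o(n)$.

A *level* is a strictly positive probability vector on the rating alphabet $[q]$. An assignment $C:[n]\to[K]$ divides the users into clusters of sizes $c_1,\dots,c_K$, with $c_*:=\min_kc_k\ge\rho n$. Cluster $k$ has a vector $u_k$ of $m$ levels. The latent preference matrix is $R_{ij}=u_{C(i),j}$. Its *level pattern* $\Pi(R)$ is the partition of $[n]\times[m]$ into sets of equal entries.

**Observed rating matrix $N^\Omega$.** The entries are independent. Entry $(i,j)$ is $0$ with probability $1-p$, and is $x\in[q]$ with probability $pR_{ij}(x)$.

**Observed social graph $G$.** Let $W\in(0,1)^{K\times K}$ be symmetric. Users $i\ne i'$ are adjacent with probability $W_{C(i)C(i')}$, independently of all other edges and ratings.

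For a finite set $\mathcal P$ of at least two levels, put

$$h(\mathcal P)=\min_{\theta\ne\theta'\in\mathcal P}H(\theta,\theta'),\qquad \Lambda(\mathcal P)=\min_{\theta\ne\theta'\in\mathcal P}D_+(\theta,\theta').$$

We always have $h(\mathcal P)^2\le\Lambda(\mathcal P)\le2h(\mathcal P)^2$.

## 4 Fundamental Limit on Sample Complexity

Let $\mathcal R(\mathcal P)$ consist of the instances with the given cluster sizes, entries in $\mathcal P$, and $\min_{k\ne k'}\|u_k-u_{k'}\|_0=\lceil\gamma m\rceil$. Let $\mathcal R(d,h)$ be the union of these classes over all $\mathcal P$ with $|\mathcal P|\le d$ and $h(\mathcal P)\ge h>0$.

We assume that $2\le d\le Km$ and that some $d$ levels have mutual distances at least $h$. If the class is nonempty, this can be arranged by lowering $d$ without changing the class.

**Definition 1 (Worst-case probability of error).** For unknown and known levels respectively,

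$$P_e^{d,h}(\hat\Pi)=\sup_{\mathcal R(d,h)}\Pr(\hat\Pi\ne\Pi(R)),\qquad P_e^{\mathcal P}(\hat R)=\sup_{\mathcal R(\mathcal P)}\Pr(\hat R\ne R).$$

Below, $\star$ stands for either $(d,h)$ or $\mathcal P$. We begin with two equal clusters.

**Theorem 1.** *Let $K=2$, $c_1=c_2=n/2$, $W_{11}=W_{22}=\alpha$ and $W_{12}=\beta$. Put $I_s=-2\log\big(1-H^2(\mathrm{Bern}(\alpha),\mathrm{Bern}(\beta))\big)$ and*

$$p_{d,h}(\epsilon)=\frac1{h^2}\max\Big\{\frac{(1+\epsilon)\log n-\frac n2I_s}{\gamma m},\ \frac{(1+\epsilon)2\log m}{n},\ \frac{(1+\epsilon)4\log d}{n}\Big\},$$

$$p_{\mathcal P}(\epsilon)=\max\Big\{\frac{(1+\epsilon)\log n-\frac n2I_s}{\gamma m\,h(\mathcal P)^2},\ \frac{(1+\epsilon)2\log m}{n\,\Lambda(\mathcal P)}\Big\}.$$

*For every fixed $\epsilon\in(0,1)$:*

*(I) If $p\ge p_\star(\epsilon)$, a randomized polynomial-time estimator has $P_e^\star\to0$.*

*(II) If $p\le p_\star(-\epsilon)$, every estimator has $P_e^\star\to1$.*

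The optimal sample complexity with unknown levels is therefore

$$nm\,p_{d,h}(0)=\frac1{h^2}\max\Big\{\frac1\gamma\Big(n\log n-\frac{n^2}2I_s\Big),\ 2m\log m,\ 4m\log d\Big\}.$$

**Remark 1 (Where does the third term come from?).** A frequent level can be learned accurately, so testing an item against it is a one-sample problem. Deciding whether two items share a rare level is a two-sample problem, whose error exponent is half as large. There can be order $d$ such decisions. The proof shows that the term remains even if the exact number of levels is revealed.

**Remark 2.** The converse for known levels also applies to estimating $\Pi(R)$. The gap between the two thresholds is thus due to knowledge of the levels, not to the choice of target.

For the general model, define

$$I_{kk'}(t)=\sum_{r=1}^Kc_rD_t\big(\mathrm{Bern}(W_{kr}),\mathrm{Bern}(W_{k'r})\big),$$

$$\psi_{\mathcal P}(t)=\min_{\theta\ne\theta'\in\mathcal P}D_t(\theta,\theta'),\qquad \psi_{d,h}(t)=1-(1-h^2)^{2\min\{t,1-t\}},$$

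$$\Gamma_\star=\min_{k\ne k'}\sup_{t}\big\{I_{kk'}(t)+\gamma mp\,\psi_\star(t)\big\}.$$

**Theorem 2.** *Let*

$$\Sigma_{d,h}=\min\Big\{\frac{\Gamma_{d,h}}{\log n},\ \frac{c_*ph^2}{\log m},\ \frac{c_*ph^2}{2\log d}\Big\},\qquad \Sigma_{\mathcal P}=\min\Big\{\frac{\Gamma_{\mathcal P}}{\log n},\ \frac{c_*p\Lambda(\mathcal P)}{\log m}\Big\}.$$

*For every fixed $\epsilon\in(0,1)$:*

*(I) If $\Sigma_\star\ge1+\epsilon$, a randomized polynomial-time estimator has $P_e^\star\to0$.*

*(II) Suppose that $K=2$ or $\gamma<1/2$. If $\Sigma_\star\le1-\epsilon$, every estimator has $P_e^\star\to1$.*

**Remark 3.** Jo and Lee [16, Remark 9] conjectured an extension to asymmetric block models through the Chernoff–Hellinger divergence. Theorem 2 gives one, with the supremum over $t$ taken jointly for the graph and the ratings. For $K\ge3$ some restriction on $\gamma$ is needed in (II), since the class can otherwise be empty.

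## 5 Our Proposed Algorithm

The algorithm first recovers the user clusters, treating edges as additional ratings. It then finds the level pattern, using different tests for frequent and rare levels.

**Input:** $N^\Omega$, $G$, $K$.

**Output:** user clusters, a pattern $\hat\Pi$ and a matrix $\hat R$.

**Stage 1. Recovery of clusters.** Set

$$L=\log(n+m),\qquad n_0=\lfloor nL^{-1/4}\rfloor,\qquad \Delta_0=L(1+m/n),\qquad \kappa=L^{-1/100}.$$

Draw disjoint sets $S_1,S_2$ of $n_0$ users uniformly at random. Relative to $S\in\{S_1,S_2\}$, the *features* of user $i$ are its $m$ entries of $N^\Omega$ and its edge indicators to the users outside $S$. Encode each feature by a block with one indicator per possible symbol. This gives $X_i\in\{0,1\}^F$, where $F=(q+1)m+2(n-n_0)$. For $i\notin S$, the block of $i$ itself is zero. Start with $V=[n]$.

**Stage 1-(i). Estimation of profiles.** For each $S\in\{S_1,S_2\}$:

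1. Let $X$ have rows $X_i$, $i\in S\cap V$. Put $w_a=(\sum_{i\in S\cap V}X_{ia}+\sqrt L)/n_0$ and $Y=X\,\mathrm{diag}(w)^{-1/2}$.
2. Let $\hat Y$ be the rank-$K$ truncated singular value decomposition of $Y$.
3. By exhaustive search, choose $K$ rows of $\hat Y$ as centers, minimizing the sum of squared distances from the rows to their nearest centers. Group the rows by nearest center.
4. Keep the groups $B$ with $|B|\ge n_0L^{-1/32}$. The *profile* of $B$ is $\hat P_B=|B|^{-1}\sum_{i\in B}X_i$.

**Stage 1-(ii). Splitting.** If all pairs of profiles from $S_1$ have $H^2\le L^{-1/2}\Delta_0$, declare $V$ a cluster. Otherwise divide the kept groups of $S_1$ into two nonempty sides, maximizing the least $H$-distance between profiles on opposite sides. For two groups $B,B'$ put

$$Q=(1-\kappa)\hat P_B+\kappa\hat P_{B'},\qquad Q'=(1-\kappa)\hat P_{B'}+\kappa\hat P_B,\qquad T_{BB'}(i)=\sum_aX_{ia}\log\frac{Q'_a}{Q_a},$$

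with $0/0=1$. Send $i\in V\setminus S_1$ to the first side if some $B$ on that side has $T_{BB'}(i)<0$ for every $B'$ on the second. Otherwise send $i$ to the second side.

Now give each kept group of $S_2$ the side of the majority of its members. Classify $V\cap S_1$ by the same rule, using the features and groups of $S_2$. Recurse on both parts of $V$.

**Stage 2. Recovery of the level pattern.** Set $\ell=\log m$ and $s=\sqrt\ell$. A *cell* is a pair $z=(k,j)$ of a cluster and an item. Let $y_z\in\mathbb R^q$ count the ratings $1,\dots,q$ in that cell, multiplied by $c_*/c_k$. The sizes are those found in Stage 1. Initially $U$ contains all cells.

**Stage 2-(i). Frequent levels.** For $z\in U$ let $\mathcal N(z)=\{z'\in U:H(y_z,y_{z'})\le2\sqrt s\}$. While $\max_z|\mathcal N(z)|\ge\ell^2$, take a maximizer $z$ and let

$$\mathcal B_z=\{\nu\ge0:|\sqrt{\nu_a}-\sqrt{y_{za}}|\le5\sqrt s\text{ for all }a\}.$$

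The cells $z'\in U$ with $\min_{\nu\in\mathcal B_z}\mathrm{KL}(y_{z'}\|\nu)\le\ell+s$ form a new class, with representative $z$. Remove them from $U$. The minimum is computed by clipping $y_{z'}$ to the box.

**Stage 2-(ii). Rare levels.** Let $\hat d$ be $|U|$ plus the number of classes already formed. Join $z,z'\in U$ when

$$J(z,z'):=\mathrm{KL}(y_z\|\bar y)+\mathrm{KL}(y_{z'}\|\bar y)\le\log\hat d+s,\qquad \bar y=\tfrac12(y_z+y_{z'}).$$

Each connected component is a class, with any member as its representative.

The classes define $\hat\Pi$. On a class with representative $z$, the value of $\hat R$ is $y_z/\|y_z\|_1$. If any step is undefined or a split has an empty part, the algorithm stops with an arbitrary output.

**Remark 4.** The running time is polynomial for fixed $K$, since the exhaustive search has at most $n_0^K$ candidates. The tuning constants are chosen for the asymptotic analysis.

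The guarantee holds for each instance separately. Let $\mathcal P_R$ be the set of levels occurring in $R$. Write $d_R=|\mathcal P_R|$, $h_R=h(\mathcal P_R)$ and $\Lambda_R=\Lambda(\mathcal P_R)$.

**Theorem 3.** *Suppose that $\|u_k-u_{k'}\|_0\ge\gamma m$ for all $k\ne k'$. For a fixed $\epsilon>0$, consider the conditions*

*(a) $\sup_t\{I_{kk'}(t)+p\sum_jD_t(u_{kj},u_{k'j})\}\ge(1+\epsilon)\log n$ for all $k\ne k'$;*

*(b) $c_*p\Lambda_R\ge(1+\epsilon)\log m$;*

*(c) $c_*ph_R^2\ge2(1+\epsilon)\log d_R$.*

*Under (a) and (b), Stage 1 recovers the clusters exactly w.h.p. Under all three conditions, w.h.p. $\hat\Pi=\Pi(R)$ and $\max_{i,j}\|\hat R_{ij}-R_{ij}\|_\infty=o(1)$.*

**Remark 5.** If $d_R\le m^{1/4}$, then (b) implies (c). The algorithm then finds the pattern at the threshold for known levels, without being told them. It also works with an uninformative graph, the regime left open in [16, Remark 12].

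## 6 Numerical Examples

These examples evaluate the formulas. We report no simulations.

### 6.1 Unknown Levels Limit the Gain from the Graph

Take five-star ratings ($q=5$), $m=n$, $\gamma=1/4$ and $d=\lfloor n^{3/4}\rfloor$. Let $h$ be a small constant times $n^{-3/16}$, and let $I_s=2\iota\log n/n$. The critical rate (2) is

$$\frac{\log n}{nh^2}\max\{4(1-\iota),\,3\}=\Theta(n^{-5/8}\log n).$$

Formula (1) would have $2$ in place of $3$. The graph therefore stops helping at $\iota=1/4$ rather than at $\iota=1/2$.

For binary ratings $d=O(1/h)$, so the third term can dominate at a rate $p\le1$ only if $m=o(n)$.

### 6.2 Asymmetric Known Levels Need Fewer Ratings

Take binary ratings with levels $0.05$ and $0.5$. Then $h(\mathcal P)^2\approx0.15268$, whereas

$$\Lambda(\mathcal P)=\sup_t\big\{1-\tfrac12(0.1^t+1.9^t)\big\}\approx0.15532.$$

Let $m=n$, $\gamma=3/4$ and $\alpha=\beta=1/n$. The critical rate is about $12.88\log n/n$, while (1) gives about $13.10\log n/n$. Recovery is thus possible at $p=13\log n/n$, and Theorem 1(II) of [16] does not hold as stated.

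The cause is Lemma 5 there. It takes the Chernoff bound at $t=1/2$ to be tight, which can fail for asymmetric levels. The achievability statement of that theorem is unaffected.

## 7 Conclusion

We determined the sample complexity of latent preference estimation with any number of unknown levels, and attained it in polynomial time. Under a Hellinger separation constraint, unknown levels replace $\log m$ by $\max\{\log m,2\log d\}$. Our results leave open the cases of growing $K$ and growing $q$.

## References

1. E. Abbe, A. Bandeira, G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 2016.
2. E. Abbe, C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*, 2015.
3. R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.
4. J. Ahn, A. Elmahdy, S. Mohajer, C. Suh. On the fundamental limits of matrix completion: leveraging hierarchical similarity graphs. arXiv:2109.05408.
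5. K. Ahn, K. Lee, H. Cha, C. Suh. Binary rating estimation with graph side information. *NeurIPS*, 2018.
6. A. Asadi, A. Davoodi, R. Javadi, F. Parvaresh. Exact recovery in the data block model. arXiv:2602.05852.
7. A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
8. L. Birgé. Robust tests for model selection. *IMS Collections*, 2013.
9. A. Blum, A. Coja-Oghlan, A. Frieze, S. Zhou. Separating populations with wide data: a spectral analysis. *Electron. J. Stat.*, 2009.
10. X. Chen, Y. Yang. Cutoff for exact recovery of Gaussian mixture models. arXiv:2001.01194.
11. M. Dreveton, F. Fernandes, D. Figueiredo. Exact recovery and Bregman hard clustering of node-attributed stochastic block model. *NeurIPS*, 2023.
12. A. Elmahdy, J. Ahn, C. Suh, S. Mohajer. Matrix completion with hierarchical graph side information. *NeurIPS*, 2020.
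13. C. Gao, Z. Ma, A. Zhang, H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *JMLR*, 2017.
14. M. Gutman. Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inf. Theory*, 1989.
15. P. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.
16. C. Jo, K. Lee. Discrete-valued latent preference matrix estimation with graph side information. arXiv:2003.07040.
17. J. Johndrow, K. Lum, D. Dunson. Theoretical limits of record linkage and microclustering. arXiv:1703.04955.
18. F. McSherry. Spectral partitioning of random graphs. *FOCS*, 2001.
19. C. Shannon, R. Gallager, E. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels I. *Inform. Control*, 1967.
20. G. Suh, S. Jeon, C. Suh. When to use graph side information in matrix completion. *ISIT*, 2021.
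21. J. Yoon, K. Lee, C. Suh. On the joint recovery of community structure and community features. *Allerton*, 2018.
22. Q. Zhang, G. Suh, C. Suh, V. Tan. MC2G: an efficient algorithm for matrix completion with social and item similarity graphs. *IEEE Trans. Signal Process.*, 2022.
23. Q. Zhang, V. Tan, C. Suh. Community detection and matrix completion with social and item similarity graphs. *IEEE Trans. Signal Process.*, 2021.

# Appendix

## A Preliminaries

Implicit constants may depend on $K,q,\gamma,\rho,\epsilon$, and $n$ is taken large. We use two published inequalities.

**Fact 1** ([3, Theorem I.3]). If $Z$ is multinomial on $q+1$ symbols, then $\mathbb E\,e^{\lambda\mathrm{KL}(Z\|\mathbb EZ)}\le(1-\lambda)^{-q}$ for $0\le\lambda<1$.

**Fact 2** ([7, Corollary 3.12 and Remark 3.13], applied to the symmetric dilation). Let an $a\times b$ matrix have independent centered entries of variance at most $\sigma^2$ and absolute value at most $\sigma_*$. With probability at least $1-1/(a+b)$, its operator norm is at most an absolute constant times $\sigma\sqrt{a+b}+\sigma_*\sqrt{\log(a+b)}$.

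The function $H$ is a metric and $H^2$ is jointly convex. Since $D_t$ is nonnegative and concave in $t$,

$$H^2\le D_+\le2H^2.\tag{3}$$

Also,

$$D_t(\mu,\nu)\le(1-t)\mathrm{KL}(y\|\mu)+t\,\mathrm{KL}(y\|\nu),\tag{4}$$

because the right side minus the left is $\mathrm{KL}(y\|\mu^{1-t}\nu^t)$. In particular, $2H^2(y,\mu)\le\mathrm{KL}(y\|\mu)$. For a sum $Z$ of independent Bernoulli variables, the Chernoff bound and integration therefore give

$$\Pr\big(|\sqrt Z-\sqrt{\mathbb EZ}|\ge x\big)\le2e^{-x^2},\qquad \mathbb E\,e^{(\sqrt Z-\sqrt{\mathbb EZ})^2/2}\le3.\tag{5}$$

Square roots of levels lie on the unit sphere of $\mathbb R^q$, so a volume comparison gives

$$|\mathcal P|=O\big(h(\mathcal P)^{-(q-1)}\big).\tag{6}$$

**Lemma 1.** *For sequences of nonnegative vectors of any dimensions, $H(x,x')+H(y,y')=o(H(x,y))$ implies $D_+(x',y')=(1+o(1))D_+(x,y)$.*

*Proof.* Fix $\tau,\delta\in(0,1/2)$. For scalars $a\ne b$, write

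$$D_t(a^2,b^2)=(a-b)^2f\big(t,\tfrac a{a+b}\big).$$

By (3), $0\le f\le1$. By Taylor's formula, setting $f(t,1/2)=2t(1-t)$ makes $f$ continuous, and hence uniformly continuous, on $[\tau,1-\tau]\times[0,1]$.

Let $a,b,a',b'$ be the square roots of one coordinate of $x,y,x',y'$, and put $v=|a-a'|+|b-b'|$.

If $v<\delta|a-b|$, then $a/(a+b)$ changes by at most $2\delta$, and $|a-b|$ changes by a factor in $[1-\delta,1+\delta]$. This coordinate's term thus changes by at most $\eta_\tau(\delta)(a-b)^2$, where $\eta_\tau(\delta)\to0$ as $\delta\to0$. Otherwise, both the old and the new term lie in $[0,(1+1/\delta)^2v^2]$.

Sum over coordinates, and let $n\to\infty$ and then $\delta\to0$. We get

$$\sup_{\tau\le t\le1-\tau}|D_t(x',y')-D_t(x,y)|=o(H^2(x,y)).$$

By concavity, the supremum of $D_t$ over $[\tau,1-\tau]$ is at least $(1-\tau)D_+$. Use (3) and let $\tau\to0$. ∎

Write $\mathrm{ov}(P,Q)=\sum_x\min\{P(x),Q(x)\}$. The best test between equally likely $P$ and $Q$ errs with probability $\mathrm{ov}(P,Q)/2$.

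**Lemma 2.** *Let $P=\bigotimes_fP_f$ and $Q=\bigotimes_fQ_f$, where $P_f$ and $Q_f$ have the same finite support. Suppose that $\max_fH(P_f,Q_f)\to0$ and $\sup_t\sum_fD_t(P_f,Q_f)\le A$, where $A\to\infty$. Then $\mathrm{ov}(P,Q)\ge e^{-(1+o(1))A}$.*

*Proof.* Let $Z=\log(Q/P)$ and

$$\phi(t)=\log\sum_xP^{1-t}Q^t=\sum_f\log(1-D_t(P_f,Q_f)).$$

This function is convex and vanishes at $0$ and $1$. By (3), it is at least $-(1+o(1))A$. Fix $\tau\in(0,1/2)$, and let $t$ minimize $\phi$ on $[\tau,1-\tau]$.

Under the product law $P_t=P^{1-t}Q^te^{-\phi(t)}$, the variable $Z$ has mean $\phi'(t)$. Its variance is $O_\tau(A)$, since $x^{1-t}y^t\log^2(y/x)=O_\tau((\sqrt x-\sqrt y)^2)$. Moreover,

$$\min\{P,Q\}=P_t\exp\big(\phi(t)-\max\{tZ,-(1-t)Z\}\big).$$

If $\phi'(t)>0$ then $t=\tau$, and if $\phi'(t)<0$ then $t=1-\tau$. In either case, convexity gives $|\phi'(t)|\le|\phi(t)|/(1-\tau)$. Hence, in all cases,

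$$\max\{t\phi'(t),-(1-t)\phi'(t)\}\le\frac{\tau|\phi(t)|}{1-\tau}.$$

Chebyshev's inequality now yields $\mathrm{ov}(P,Q)\ge\frac12\exp\big(-|\phi(t)|/(1-\tau)-O_\tau(\sqrt A)\big)$. Let $\tau\to0$. ∎

## B Proof of Theorems

> **Proof dependencies**
>
> Theorem 1 ← Theorem 2
>
> Theorem 2(I) ← Theorem 3, Lemma 5
>
> Theorem 2(II) ← Lemma 2
>
> Theorem 3 ← Lemmas 1, 3, 4, 5

### B.1 Proof of Theorem 1

Let $x=H^2(\mathrm{Bern}(\alpha),\mathrm{Bern}(\beta))$. The functions $I_{12}$ and $\psi_\star$ are concave and symmetric about $1/2$. Hence $\Gamma_\star=nx+\gamma mph^2$, with $h=h(\mathcal P)$ for known levels.

If $nx\le2\log n$, then $\frac n2I_s=nx+o(1)$. Otherwise both quantities exceed $2\log n$. So $p\ge p_\star(\epsilon)$ implies $\Sigma_\star\ge1+\epsilon/2$, and $p\le p_\star(-\epsilon)$ implies $\Sigma_\star\le1-\epsilon/2$. Apply Theorem 2. ∎

### B.2 Proof of Theorem 2

#### (I) Achievability

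If $H(\theta,\theta')\ge h$ and $t\le1/2$, Jensen's inequality gives

$$\sum_a\theta_a^{1-t}(\theta'_a)^t\le\Big(\sum_a\sqrt{\theta_a\theta'_a}\Big)^{2t}\le(1-h^2)^{2t}.$$

By symmetry, $D_t(\theta,\theta')\ge\psi_{d,h}(t)$ for every $t$. Thus $\Sigma_{d,h}\ge1+\epsilon$ implies (a), (b) and (c) throughout $\mathcal R(d,h)$. Theorem 3 applies to every sequence of instances, so the worst-case error tends to 0.

For known levels, (a) and (b) hold, so Stage 1 finds the clusters. Give each cell $z$ the level $\theta\in\mathcal P$ minimizing $\mathrm{KL}(y_z\|c_*p\theta)$. By (E1) of Lemma 5, w.h.p. the true level gives at most $\ell+s$ in every cell. If another level did too, (4) would give $c_*p\Lambda(\mathcal P)\le\ell+s$, a contradiction.

#### (II) Converse

**Overview of the proof.** For each term of $\Sigma_\star$ we construct a prior under which every estimator of $\Pi(R)$ succeeds with probability $o(1)$. Passing to subsequences, we may assume that one fixed term attains the minimum.

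Let $g=\lceil\gamma m\rceil$. Each construction specifies two vectors $u_k,u_{k'}$ that are deterministic outside $o(m)$ columns.

If $K\ge3$, fill the other vectors independently and uniformly with two distinct levels $\theta,\theta'$ of the construction. Any pair involving such a vector differs in each deterministic column with probability at least $1/2$, independently. Since $\gamma<1/2$, some filling makes all these distances at least $g$. Fix such a filling.

**Case 1. The item term is at most $1-\epsilon$.**

Choose levels $\theta\ne\theta'$ with $c_*pD_+(\theta,\theta')\le(1-\epsilon)\log m$. For known levels, take a pair attaining $\Lambda(\mathcal P)$. For unknown levels, take a pair at distance exactly $h$ that differ by exchanging two coordinates. Then $D_t=D_{1-t}$, so $D_+=h^2$.

Fix $C$, let $k$ be a smallest cluster, and let $k'\ne k$. Put $b=2\lfloor m/\log m\rfloor$ and $u_{k'}\equiv\theta$. Draw the first $b$ entries of $u_k$ independently and uniformly from $\{\theta,\theta'\}$. Set $g-b/2$ further entries to $\theta'$, and the rest to $\theta$.

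Different draws have different patterns, so the estimator must solve $b$ independent binary tests. Each involves $c_*$ observations with squared Hellinger distance $pH^2(\theta,\theta')\le(\log m)/c_*\to0$. By Lemma 2, each test has overlap at least $m^{-1+\epsilon/2}$. The probability of success is therefore at most

$$\big(1-\tfrac12m^{-1+\epsilon/2}\big)^b\le\exp(-m^{\epsilon/3}).$$

The instance belongs to the class when exactly $b/2$ draws equal $\theta'$. This has probability at least $1/(b+1)$, so the conditional probability of success also tends to 0.

**Case 2. The level term is the minimum, and $c_*ph^2\le2(1-\epsilon)\log d$.**

Here $d\ge\sqrt m$, so $h\to0$ by (6). Put $b=\lfloor d/\log d\rfloor$. Then $b=o(m)$ and $b=o(h^{-(q-1)})$. A grid therefore provides levels $\theta,\theta',\zeta_1,\dots,\zeta_b$ with all coordinates at least $1/(2q)$ and mutual distances at least $3h$.

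Let $\zeta_j^\pm=\zeta_j\pm\delta_j(e_1-e_2)$, where $e_1,e_2$ are coordinate vectors and $\delta_j=\Theta(h)$ is chosen so that $H(\zeta_j^+,\zeta_j^-)=h$. For vectors $x$ bounded away from the boundary, uniformly in $t$,

$$D_t(x,x+v)=\frac{t(1-t)}2\sum_a\frac{v_a^2}{x_a}+O(\|v\|^3).$$

It follows that

$$D_t(\zeta_j,\zeta_j^\pm)=t(1-t)h^2+O(h^3).\tag{7}$$

Take $C,k,k'$ as in Case 1, and let $u_{k'}\equiv\theta$. Independently for $j\in[b]$, let $(u_{k,2j-1},u_{k,2j})$ be $(\zeta_j,\zeta_j)$ or $(\zeta_j^-,\zeta_j^+)$ with equal probability. Set $g-2b$ further entries of $u_k$ to $\theta'$, and the rest to $\theta$.

Every outcome has at most $2b+2\le d$ levels, at mutual distances at least $h$. It thus belongs to $\mathcal R(d,h)$. Different outcomes have different patterns.

By (7), the $j$-th binary test has total divergence

$$\sup_t c_*p\big[D_t(\zeta_j,\zeta_j^-)+D_t(\zeta_j,\zeta_j^+)\big]\le(1-\epsilon+o(1))\log d.$$

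By Lemma 2, its overlap is at least $d^{-1+\epsilon/2}$, uniformly in $j$. The probability of success is at most $\exp(-d^{\epsilon/3})$. Revealing $d_R$ multiplies this bound by at most $d$, which proves the last claim of Remark 1.

**Case 3. The user term satisfies $\Gamma_\star\le(1-\epsilon)\log n$.**

*Reduction to known levels.* Take $\theta'$ with first coordinate $x$ slightly below $(1-h^2)^2$. Then take $\theta$ close enough to $e_1$ that $H(\theta,\theta')\ge h$. For $\mathcal P=\{\theta,\theta'\}$,

$$\psi_{\mathcal P}(t)\le1-\theta_1x^{\min\{t,1-t\}}.$$

We can thus arrange $\psi_{\mathcal P}\le\psi_{d,h}+1/m$, which gives $\Gamma_{\mathcal P}\le\Gamma_{d,h}+1$. Since $\mathcal R(\mathcal P)\subset\mathcal R(d,h)$, it suffices to treat known levels, after decreasing $\epsilon$.

*Choice of vectors.* Let $k,k'$ attain $\Gamma_{\mathcal P}$. For each ordered pair $\pi$ of distinct levels, put $f_\pi(t)=I_{kk'}(t)+\gamma mpD_t(\pi)$. These functions are smooth and concave, and vanish at $0$ and $1$. Let $t^*\in(0,1)$ maximize $\min_\pi f_\pi$.

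Among the functions attaining the minimum at $t^*$, one has nonnegative derivative there and one has nonpositive derivative. So some combination $\lambda f_\pi+(1-\lambda)f_{\pi'}$ of these, with $1/2\le\lambda\le1$, is stationary at $t^*$. By concavity, it is at most $(1-\epsilon)\log n$ everywhere.

Put $\delta=\sqrt{(\log n)/m}=o(1)$. If $1-\lambda<\delta$, set $(u_{kj},u_{k'j})=\pi$ in $g$ columns. Otherwise use $\pi'$ in $\lfloor(1-\lambda)g\rfloor$ of these columns and $\pi$ in the others. Let the two vectors agree elsewhere.

Neither weight grows by more than a factor $1+o(1)$, and each pair used had weight at least $\delta$. Hence

$$\sup_t\Big\{I_{kk'}(t)+p\sum_jD_t(u_{kj},u_{k'j})\Big\}\le(1-\tfrac\epsilon2)\log n,\qquad \max_jpH^2(u_{kj},u_{k'j})\le\frac{\log n}{\delta\gamma m}\to0.\tag{8}$$

Taking $t=1/2$ also shows, for every $r$,

$$H^2(\mathrm{Bern}(W_{kr}),\mathrm{Bern}(W_{k'r}))\le\frac{\log n}{\rho n}.\tag{9}$$

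*Exchanging users.* Draw $C$ uniformly among the assignments with the given sizes. The pattern determines $C$ up to $K!$ relabelings. It therefore suffices to show that every estimator of $C$ succeeds with probability $o(1)$.

Condition on $C$. Let $U$ contain $\lfloor n/\log^2n\rfloor$ users from each of the clusters $k,k'$. The *external data* of a user in $U$ are its ratings and its edges to $[n]\setminus U$. They are independent across users, with law $P$ in cluster $k$ and $Q$ in cluster $k'$. By (8), (9) and Lemma 2, $\mathrm{ov}(P,Q)\ge n^{-1+\epsilon/3}$.

Generate each user's external data as a mixture. With probability $\mathrm{ov}(P,Q)$, mark the user and draw from $\min\{P,Q\}/\mathrm{ov}(P,Q)$. Otherwise draw from the residual law. Fix an integer $A$. W.h.p. both clusters have at least $A$ marked users, and we pair up the first $A$ from each.

Exchanging the labels of a pair $(i,i')$, with $C(i)=k$, multiplies the likelihood by $e^{Z_i-Z_{i'}}\Xi_{ii'}$. Here $Z_i$ is $\log(Q/P)$ at the external data of $i$, and $\Xi_{ii'}$ is the likelihood ratio of the edges inside $U$.

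Given the marks, the differences $Z_i-Z_{i'}$ are independent and symmetric. By Chebyshev's inequality, at least $A/4$ of them are nonnegative with probability at least $1-4/A$.

The edges inside $U$ are independent of the marks. We have $\mathbb E\,\Xi_{ii'}=1$ and, by (9),

$$\mathbb E\sqrt{\Xi_{ii'}}\ge1-\frac{2|U|\log n}{\rho n}\to1.$$

So $\mathbb E(\sqrt{\Xi_{ii'}}-1)^2\to0$, and w.h.p. all $A$ of these ratios exceed $1/2$.

With probability at least $1-4/A-o(1)$, the true assignment thus has posterior probability at most $8/A$. The probability that an estimator is correct while its output has posterior probability at most $8/A$ is itself at most $8/A$. Every estimator therefore succeeds with probability at most $12/A+o(1)$. Let $A\to\infty$. ∎

### B.3 Proof of Theorem 3

**Overview of the proof.** Distances between clusters can have very different orders. Lemma 3 estimates the profiles accurately relative to the largest distance within $V$, and Lemma 4 shows that this suffices for one exact split. Lemma 5 then controls the counts in the cells.

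#### Analysis of Stage 1

Assume (a) and (b). Since $n_0\to\infty$, w.h.p. each of $S_1,S_2$ contains at least $\rho n_0/2$ users of every cluster. Condition on such sets.

Fix $S\in\{S_1,S_2\}$ and a nonempty union $V$ of true clusters. There are at most $2^{K+1}$ choices, so the conclusions below hold w.h.p. for all of them at once.

Let $P_k=\mathbb EX_i$ for a user $i\in S$ of cluster $k$. Put $\Delta_{kk'}=H^2(P_k,P_{k'})$, and let $\Delta$ be its maximum over the clusters in $V$.

Omitting the edges to $S$ changes each $c_r$ by a factor $1-o(1)$. Hence (a) gives, for $k\ne k'$,

$$D_+(P_k,P_{k'})\ge(1+\epsilon/2)\log n.\tag{10}$$

By (3), (10) and (b), we have both $\Delta_{kk'}\ge\frac12\log n$ and $\Delta_{kk'}\ge\gamma mph_R^2\ge\gamma m\log m/(2n)$. Together with the definition of $n_0$, this gives

$$\Delta_{kk'}=\Omega(\Delta_0),\qquad \frac{n_0+F}{n_0}=O(L^{-3/4}\Delta_0).\tag{11}$$

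Say that a kept group $B$ *matches* cluster $k$ if $H^2(\hat P_B,P_k)\le L^{-1/40}\Delta$.

**Lemma 3.** *The following hold w.h.p.*

*(i) If $V$ is the single cluster $k$, every kept group has $H^2(\hat P_B,P_k)=o(L^{-1/2}\Delta_0)$.*

*(ii) Otherwise, every kept group matches a cluster in $V$, and every cluster in $V$ is matched by a kept group.*

*Proof.* **Step 1: averages over subsets.** For nonempty $B\subset S$, let $\bar P_B=|B|^{-1}\sum_{i\in B}P_{C(i)}$ and $Z_a=\sum_{i\in B}X_{ia}$. Then

$$2|B|H^2(\hat P_B,\bar P_B)=\sum_a(\sqrt{Z_a}-\sqrt{\mathbb EZ_a})^2.$$

Divide the columns into $q+1$ families according to the symbol they indicate. Within a family, all entries are independent. By (5), a family contributes more than $2(n_0+F\log3)$ with probability at most $e^{-n_0}$.

A union bound over the $2^{n_0}$ subsets shows that w.h.p. $|B|H^2(\hat P_B,\bar P_B)=O(n_0+F)$ for every $B$. For kept groups, (11) then gives

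$$H^2(\hat P_B,\bar P_B)=O(L^{1/32-3/4}\Delta_0).\tag{12}$$

This proves (i). From now on $V$ contains several clusters, so $\Delta=\Omega(\Delta_0)$.

**Step 2: spectral error.** Put $\bar\mu_a=n_0^{-1}\sum_{i\in S\cap V}\mathbb EX_{ia}$ and $v_a=\bar\mu_a+L/n_0$. By (5) with $x^2=2L$, w.h.p. every column satisfies $n_0\bar\mu_a\le2\sum_{i\in S\cap V}X_{ia}+4L$. This implies $v_a\le5\sqrt L\,w_a$.

The entries of $(X-\mathbb EX)\mathrm{diag}(v)^{-1/2}$ have variance at most $2/\rho$ and absolute value at most $\sqrt{n_0/L}$. Applying Fact 2 to each family of columns, its squared norm is $O(n_0+F)$ w.h.p.

Let $M=(\mathbb EX)\mathrm{diag}(w)^{-1/2}$, and write $M_k$ for its common row on cluster $k$. Then

$$\|Y-M\|^2=O(\sqrt L(n_0+F))=O(n_0L^{-1/4}\Delta).$$

The matrix $\hat Y-M$ has rank at most $2K$ and norm at most $2\|Y-M\|$. So $\|\hat Y-M\|_{\mathrm F}^2\le8K\|Y-M\|^2$.

Let $\tilde Y$ replace each row of $\hat Y$ by its center. One candidate set of centers takes, from each cluster $k$, the row closest to $M_k$. Comparison with this candidate gives $\|\tilde Y-\hat Y\|_{\mathrm F}\le2\|\hat Y-M\|_{\mathrm F}$. Therefore

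$$\|\tilde Y-M\|_{\mathrm F}^2=O(n_0L^{-1/4}\Delta).\tag{13}$$

**Step 3: comparison with Hellinger distance.** For clusters $k,k'$ in $V$, put

$$\delta_a=(\sqrt{P_{ka}}-\sqrt{P_{k'a}})^2,\qquad \sigma_a=(\sqrt{P_{ka}}+\sqrt{P_{k'a}})^2.$$

Summing over columns with $\delta_a>0$, the Cauchy–Schwarz inequality gives

$$4\Delta_{kk'}^2\le\|M_k-M_{k'}\|^2\sum_a\frac{\delta_aw_a}{\sigma_a}.$$

With $r$ ranging over the clusters in $V$,

$$\mathbb Ew_a\le2P_{ka}+2\sum_r(\sqrt{P_{ra}}-\sqrt{P_{ka}})^2+\sqrt L/n_0.$$

Since $P_{ka}\le\sigma_a$ and $\delta_a\le\sigma_a$, the sum $\sum_a\delta_aw_a/\sigma_a$ has expectation at most $4(K+1)\Delta+F\sqrt L/n_0=O(\Delta)$. By Markov's inequality, w.h.p.

$$\Delta_{kk'}^2\le L^{1/8}\Delta\,\|M_k-M_{k'}\|^2.\tag{14}$$

**Step 4: the groups.** Call row $i$ *good* if $\|\tilde Y_i-M_{C(i)}\|^2\le L^{-3/16}\Delta$. By (13), only $O(n_0L^{-1/16})$ rows are not good. They form a fraction $O(L^{-1/32})$ of any kept group.

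If two good rows from clusters $k,k'$ share a group, (14) gives $\Delta_{kk'}\le2L^{-1/32}\Delta$. Suppose that a kept group $B$ contains a good row from cluster $k$. By convexity, $H^2(\bar P_B,P_k)=O(L^{-1/32}\Delta)$. By (12), $B$ then matches $k$.

Every kept group contains a good row. Every cluster in $V$ has $\Omega(n_0)$ good rows in some group, and that group is kept. This proves (ii). ∎

**Lemma 4.** *Suppose that $V$ contains several clusters. W.h.p., $T_{BB'}(i)<0$ for every $i\in V\setminus S$ and all kept groups $B,B'$ such that $B$ matches $C(i)$ and $H^2(\hat P_B,\hat P_{B'})\ge\Delta/(2K^2)$.*

*Proof.* Condition on the features of the users in $S$, and assume Lemma 3(ii). The features of $i$ involve no edge to $S$, so they are independent of this conditioning. Let $k=C(i)$, and let $B'$ match $k'$. Then $\Delta_{kk'}=\Omega(\Delta)$.

For $t\in(0,1)$ put $\varphi_a=(Q'_a/Q_a)^t-1$. By independence of the features and Markov's inequality,

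$$\Pr(T_{BB'}(i)\ge0)\le\exp\Big(1+\sum_aP_{ka}\varphi_a\Big).$$

The additional $1$ covers the missing block of $i$, since $\varphi_a\ge-1$.

Each $\varphi_a$ has the sign of $Q_a-\hat P_{Ba}$, and $Q,Q'$ have equal total mass. Hence

$$\sum_a\hat P_{Ba}\varphi_a\le\sum_aQ_a\varphi_a=-D_t(Q,Q').$$

Write $x_a=\hat P_{Ba}^{1/2}$, $y_a=\hat P_{B'a}^{1/2}$ and $\eta_a=P_{ka}^{1/2}-x_a$. If $x_a=y_a=0$ then $\varphi_a=0$. Otherwise

$$|\varphi_a|\le\frac{|x_a^2-y_a^2|}{\kappa(x_a^2+y_a^2)}.$$

Thus $|\varphi_a|\le1/\kappa$ and $x_a|\varphi_a|\le2|x_a-y_a|/\kappa$. By Cauchy–Schwarz,

$$\sum_a|(P_{ka}-\hat P_{Ba})\varphi_a|\le\frac1\kappa\sum_a\big(4|\eta_a||x_a-y_a|+\eta_a^2\big)=O(L^{1/100-1/80}\Delta)=o(\Delta).$$

By convexity, $H^2(Q,\hat P_B)$ and $H^2(Q',\hat P_{B'})$ are $O(\kappa\Delta)$. So $H(Q,P_k)+H(Q',P_{k'})=o(\sqrt\Delta)$, and Lemma 1 gives $D_+(Q,Q')=(1+o(1))D_+(P_k,P_{k'})$.

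Since $\Delta=O(D_+(P_k,P_{k'}))$, optimizing $t$ and using (10) gives $\Pr(T_{BB'}(i)\ge0)\le n^{-1-\epsilon/3}$. A union bound finishes the proof. ∎

We now follow the recursion. By Lemma 3 and (11), the algorithm declares $V$ a cluster exactly when it is one.

Otherwise, the at most $K$ profiles from $S_1$ have diameter $(1+o(1))\sqrt\Delta$. Order them by distance from one end of a farthest pair, and cut at the largest gap. This shows that the chosen sides are at least $(1-o(1))\sqrt\Delta/(K-1)$ apart.

All groups matching one cluster therefore lie on the same side. Both sides receive a cluster, and clusters on opposite sides have $\Delta_{kk'}\ge\Delta/K^2$. By Lemma 4 and $T_{BB'}=-T_{B'B}$, every user in $V\setminus S_1$ goes to the side of its cluster.

The distances $\Delta_{kk'}$ for $S_1$ and $S_2$ agree up to a factor $1+o(1)$. By Step 4, the good rows of a kept group of $S_2$ form its majority, and the group matches each of their clusters. All clusters that it matches lie on one side, so it receives that side. Lemma 4 for $S_2$ then classifies $V\cap S_1$ correctly.

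Thus $V$ splits into two nonempty unions of true clusters. By induction, Stage 1 is exact.

#### Analysis of Stage 2

It suffices to analyze Stage 2 run on the true clusters. For $z=(k,j)$, let $\mu_z=c_*pu_{kj}$ and $\xi_z=\mathrm{KL}(y_z\|\mu_z)$. We identify a level $\theta$ with the vector $c_*p\theta$.

By (b) and (3), distinct levels satisfy

$$D_+(\mu,\mu')\ge(1+\epsilon)\ell,\qquad H^2(\mu,\mu')\ge c_*ph_R^2\ge\ell/2.\tag{15}$$

By a volume comparison, an $H$-ball of radius $O(\sqrt\ell)$ thus contains $O(1)$ levels.

Let $n_\mu$ be the number of cells with level $\mu$. Call $\mu$ *rare* if $n_\mu<2\ell^2$. Call a cell *typical* if $H(y_z,\mu_z)\le\sqrt s$.

**Lemma 5.** *Under (b), the following hold w.h.p.*

*(E1) Every cell has $\xi_z\le\ell+s$.*

*(E2) Every level $\mu$ has fewer than $\max\{\ell^2,n_\mu\}/\ell$ atypical cells.*

*(E3) Every cell with a rare level has $\xi_z\le\log d_R+s$. Any two distinct cells with rare levels and $H^2(\mu_z,\mu_{z'})\le4\ell$ have $\xi_z+\xi_{z'}\le\log d_R+s$.*

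*Proof.* The variables $\xi_z$ are independent. Dropping the symbol $0$ and scaling by $c_*/c_k\le1$ can only decrease $\mathrm{KL}$. So Fact 1 gives $\mathbb Ee^{\lambda\xi_z}\le(1-\lambda)^{-q}$.

Take $\lambda=1-1/\ell$. For $x\le2\ell$, a single $\xi_z$, or a sum of two distinct ones, exceeds $x$ with probability at most $e^2\ell^{2q}e^{-x}$.

There are $Km$ conditions in (E1). By the packing bound, there are $O(d_R\ell^4)$ conditions in (E3). Since $d_R\le Km$ and $\ell^{2q+4}e^{-s}\to0$, both events follow from union bounds.

An atypical cell has $\xi_z>2s$. Taking $\lambda=1/2$, this has probability at most $2^qe^{-s}$. With $b=\lceil\max\{\ell^2,n_\mu\}/\ell\rceil$, the probability that (E2) fails at $\mu$ is at most

$$\binom{n_\mu}{b}(2^qe^{-s})^b\le(e\ell\,2^qe^{-s})^\ell=o(1/m).$$

A union bound over the levels proves (E2). ∎

Assume these events from now on.

**Stage 2-(i).** We show by induction that each iteration removes exactly the cells of one level. Let $z$ be the chosen maximizer.

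By (E1), every level represented in $\mathcal N(z)$ lies within $O(\sqrt\ell)$ of $y_z$. There are $O(1)$ such levels, so one of them, say $\mu$, accounts for a constant fraction of $\mathcal N(z)$.

If $n_\mu\ge\ell^2$, then by (E2) at least half of its cells are typical. These are all in $U$, and within $2\sqrt s$ of one another. By maximality and the loop condition, we therefore always have

$$|\mathcal N(z)|\ge\tfrac12\max\{\ell^2,n_\mu\}.$$

By (E2) again, $\mathcal N(z)$ contains a typical cell of level $\mu$. Hence $H(y_z,\mu)\le3\sqrt s$ and $\mu\in\mathcal B_z$. By (E1), all cells of level $\mu$ are removed.

Suppose that a cell $z'$ of another level were removed too, through some $\nu\in\mathcal B_z$. Then (4) and (E1) give $D_+(\nu,\mu_{z'})\le\ell+s$. But $H(\nu,\mu)=O(\sqrt s)=o(\sqrt\ell)$, so Lemma 1 and (15) give $D_+(\nu,\mu_{z'})\ge(1+\epsilon-o(1))\ell$. This is a contradiction.

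When the loop ends, all remaining levels are rare, since any other level has at least $\ell^2$ typical cells. Consequently

$$d_R\le\hat d\le2\ell^2d_R.$$

**Stage 2-(ii).** The vector $\bar y$ minimizes $\mathrm{KL}(y_z\|\nu)+\mathrm{KL}(y_{z'}\|\nu)$ over $\nu$. If distinct $z,z'\in U$ share a level, (E3) therefore gives

$$J(z,z')\le\xi_z+\xi_{z'}\le\log\hat d+s,$$

and they are joined.

Conversely, suppose that $z,z'$ are joined. By the triangle inequality and (4) at $t=1/2$,

$$H^2(\mu_z,\mu_{z'})\le2H^2(\mu_z,\bar y)+2H^2(\mu_{z'},\bar y)\le\xi_z+\xi_{z'}+J(z,z').$$

By (E1), the right side is at most $(3+o(1))\ell$. So (E3) applies to this pair, and the same inequality improves to

$$H^2(\mu_z,\mu_{z'})\le2\log d_R+3s.$$

If the levels differed, (c) and (15) would make the left side at least $\max\{2(1+\epsilon)\log d_R,\ \ell/2\}$. This is impossible because $s=o(\ell)$. Hence $\hat\Pi=\Pi(R)$.

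**The estimated values.** Let $z$ represent the class of level $\theta$. By the analysis of Stage 2-(i), or by (E3), $H^2(y_z,c_*p\theta)\le\log d_R+9s$. Using (15),

$$H^2\Big(\frac{y_z}{c_*p},\theta\Big)\le\frac{2h_R^2(\log d_R+9s)}{\ell}.$$

By (6), $h_R^2\log d_R=O(1)$, so this bound tends to 0. Thus $\big\|y_z/\|y_z\|_1-\theta\big\|_\infty\to0$ uniformly over the classes. ∎
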